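\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{Follow the Union of Leaders: Order-Optimal Regret for\\ Submodular \texttt{$k$-experts} from an Exact Offline Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \texttt{$k$-experts} problem, a learner picks $k$ out of $N$ experts per round and is paid by an adversarial monotone set function, which we normalize to be at most one on the comparator sets. Running \texttt{Hedge} on all $k$-sets takes exponential time, and the known reductions to offline optimization lose polynomial factors in the regret. We remove this loss, given an exact offline solver that accepts additive bonuses on the experts. Our policy adds Poisson bonuses and samples from the union of all nearly optimal sets. For submodular rewards, it is minimax optimal up to a universal constant, at every horizon and against every family of comparator $k$-sets, when the learner may select any $k$-set. The same holds for arbitrary monotone rewards if the budget $k$ is imposed in expectation. In both cases, the order of the minimax regret is given by an expected maximum of i.i.d.\ Poisson weights over the family. For submodular rewards, we also show that $k+1$ experts and two oracle calls per round give regret at most $9k^2\ln(N/k)$ at all horizons. Against all $k$-sets, this order is optimal when $k\geq4$ and $N\geq 2k$. Finally, under a budget on expected volume, every countable VC class admits set prediction with $O(\sqrt T)$ regret on arbitrary sequences.
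\end{abstract}

\section{INTRODUCTION}
The \texttt{$k$-experts} problem of \citet{mss} is a repeated game on a pool $[N]=\{1,\dots,N\}$ of experts, with $1\le k<N$. At round $t$, the adversary chooses a monotone function $f_t:2^{[N]}\to[0,\infty)$, possibly using the outcomes of earlier rounds. The learner simultaneously selects a set $S_t$, earns $f_t(S_t)$, and then observes $f_t$. Table~\ref{variants} lists the standard variants.

We compare the learner with the best member of a family $\cS$ of $k$-sets:
\[
\Reg_T=\E\Big[\max_{S\in\cS}F_T(S)-\sum_{t=1}^Tf_t(S_t)\Big],\qquad F_t:=f_1+\dots+f_t .
\]
Throughout, the rewards are \emph{normalized}, meaning that $f_t(S)\le1$ for all $S\in\cS$. Every expert is assumed to belong to some member of $\cS$. The learner is constrained only in the number of experts it selects, so $S_t$ need not lie in $\cS$. The original problem is the case $\cS=\binom{[N]}{k}$ and $|S_t|=k$.

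\begin{table}[h]
\centering
\caption{Reward functions and their degrees (defined in Section~\ref{exact})}\label{variants}
\begin{tabular}{lllll}
\toprule
&\texttt{Sum-reward}&\texttt{Max-reward}&\texttt{Pairwise-reward}&\texttt{Monotone reward}\\
\midrule
$f_t(S)$&$\sum_{i\in S}r_{ti}$&$\max_{i\in S}r_{ti}$&$\sum_{i,j\in S}r_{ti}r_{tj}$&arbitrary\\
degree at most&$1$&$1$&$2$&$k$\\
\bottomrule
\end{tabular}
\end{table}

For linear rewards, only the inclusion probabilities of $S_t$ matter. The \texttt{SAGE} framework of \citet{mss} exploits this to match \texttt{Hedge} efficiently. For \texttt{Max-reward}, the same authors prove a lower bound of order $\sqrt{kT\ln(N/k)}$, but the matching policy keeps $\binom Nk$ weights. Some obstacle is to be expected, since the offline problem is \textbf{NP}-hard for both \texttt{Max-reward} and \texttt{Pairwise-reward}. We ask whether offline hardness is the \emph{only} obstacle.

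To make the question precise, we give the learner an exact \emph{offline oracle}. At round $t$, on input $z\in[0,\infty)^N$, the oracle returns a maximizer and the maximum value of
\[
F_{t-1}(S)+z(S)\quad\text{over }S\in\cS,\qquad\text{where }z(S):=\textstyle\sum_{i\in S}z_i .
\]
For \texttt{Sum-reward} and \texttt{Max-reward}, the bonus $z$ amounts to extra rounds that each reward a single expert. In these cases, the oracle just solves the offline version of the same problem.

\paragraph{Related work:}
Oracle-efficient online learning goes back to Follow-the-Perturbed-Leader (\texttt{FTPL}) and its be-the-leader analysis \citep{kv}. \citet{sks}, \citet{dudik} and \citet{sn} extend \texttt{FTPL} to nonlinear rewards. Their bounds exceed that of \texttt{Hedge} by a factor polynomial in $N$, or in the size of a separating collection of reward functions. In general, an oracle cannot replace \texttt{Hedge} \citep{hk}. \citet{wu} shows that polynomially many calls cannot recover the mistake bound of halving, even when the instances are known in advance. Positive results are available for stochastic or smoothed contexts \citep{hhsy,bdgr,bh,vbrs}. Among these, \citet{hhsy} use Poisson perturbations.

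Without an oracle, monotone submodular rewards can be learned against roughly a $1-1/e$ fraction of the optimum \citep{sg,hls}. \citet{mss} treat the other nonlinear variants by changing the benchmark. For \texttt{Pairwise-reward}, they compare $2k$ experts with the best $\sqrt{2k}$. For monotone rewards, they compare with $\frac kN\sum_tf_t([N])$.\footnote{The latter guarantee needs a restriction on the rewards: for $f_t(S)=\one(S=[N])$, every $k$-set earns zero.}

Extra selections are known to reduce regret. \citet{of} follow several perturbed leaders and compete with the best single expert. \citet{bgikm} obtain horizon-independent regret when the learner is paid for the better of two complete actions. Applied to $k$-sets as meta-experts, their experts policy uses $2k$ experts and $\binom Nk$ weights.

Finally, \citet{cover} showed that uniformly random sequences determine which stable mistake bounds are achievable in binary prediction. \citet{rs} and \citet{mss} extended this to larger alphabets and to prediction with $k$-sets. Our characterizations are in the same spirit. They hold up to constant factors, need no stability assumption, and apply to nonlinear rewards.

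\paragraph{Our contributions:}
Let $Z_1,\dots,Z_N$ be independent Poisson variables of mean $\lambda$. Define the \emph{Poisson width} of $\cS$ by
\[
W(\lambda):=\E\max_{S\in\cS}Z(S)-\lambda k .
\]
Items 1--4 assume normalized monotone rewards, and the policies in them use the exact oracle.
\begin{enumerate}
\item In Section~\ref{limits}, we prove a Cover-type theorem for a learner with $j$ spare experts on average. Consider the best regret, uniformly over horizons, that any policy achieves on uniformly random single requests. Our policy \texttt{FUEL} achieves twice that regret, with $2j$ spare experts on average, on \emph{all} monotone reward sequences.
\item In Section~\ref{exact}, we show that \texttt{FUEL} with exactly $k$ experts has regret at most $2W(dT/k)$ for rewards of degree $d$. This matches the $O(\sqrt{T\ln|\cS|})$ bound of \texttt{Hedge} for submodular and pairwise rewards. With $k$ experts on average, the bound $2W(T/k)$ holds for arbitrary monotone rewards.
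\item In Section~\ref{duel}, we give a policy \texttt{DUEL} with two oracle calls per round and regret independent of $T$. It never uses more than $k+1$ experts for submodular rewards, $k+2$ for pairwise rewards, and $2k$ for arbitrary monotone rewards.
\item In Section~\ref{lower}, we prove the lower bound $\min\{T,W(T/k)\}/14$ for \texttt{Max-reward}, for every $\cS$ and every $T$. Hence \texttt{FUEL} is within a factor $28$ of minimax for \texttt{Max-reward} and for submodular rewards.
\item In Section~\ref{vc}, we extend \texttt{FUEL} to set prediction on a probability space with a budget on expected volume. For countable classes, the regret on arbitrary sequences is bounded in terms of the VC dimension, even if the Littlestone dimension is infinite.
\end{enumerate}

\begin{table}[h]
\centering\small
\caption{Policies for \texttt{Max-reward} against all $k$-sets, with $L=\ln(eN/k)$ and $0<j\le k$}\label{comparison}
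\begin{tabular}{lllll}
\toprule
Policy&Reference&Experts&Regret&Cost per round\\
\midrule
\texttt{Hedge}&\citet{fs}&$k$&$O(\sqrt{kTL})$&$\binom Nk$ weights\\
\texttt{FTPL}&\citet{sks}&$k$&$O(k^{3/4}\sqrt{NTL})$&$1$ call\\
\texttt{FUEL}&This paper&$k$&$O(\sqrt{kTL})$&$N+1$ calls\\
\texttt{DUEL}&This paper&$k$&$O(\sqrt{kTL}+k^2L)$&$2$ calls\\
\midrule
Two-choice \texttt{Hedge}&\citet{bgikm}&$2k$&$O(kL)$&$\binom Nk$ weights\\
\texttt{DUEL}&This paper&$k+1$&$O(k^2L)$&$2$ calls\\
\texttt{FUEL}&This paper&$k+j$ (mean)&$O(k^2L/j)$&$N+1$ calls\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Key Insights for \texttt{FUEL}}
The usual analysis of \texttt{FTPL} needs enough noise to make changes of the leader rare, and this much noise is costly. We instead allow the leader to change often. One round changes the difference of two scores by at most one. The next leader can therefore be found among the sets that currently trail by less than one. By monotonicity, the \emph{union} of these sets earns at least as much as the next leader.

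There may be exponentially many such sets. Even so, under Poisson noise their union has only slightly more than $k$ elements on average, whatever the past rewards were. It can be computed one expert at a time and then trimmed at random. This gives \texttt{FUEL} (\textbf{F}ollow the \textbf{U}nion of p\textbf{E}rturbed \textbf{L}eaders), stated in Algorithm~\ref{fuel}.

\begin{algorithm}[h]
\caption{The \texttt{FUEL} Meta-Algorithm}\label{fuel}
\begin{algorithmic}[1]
\REQUIRE noise level $\lambda>0$
\FOR{each round $t$}
\STATE Draw fresh independent $Z_1,\dots,Z_N\sim\mathrm{Poisson}(\lambda)$.
\STATE Call the oracle on $Z$, and on $Z+e_i$ for each $i\in[N]$.
\STATE Let $U_t$ be the set of those $i$ for which the value at $Z+e_i$ exceeds the value at $Z$.
\STATE Select $U_t$ itself (Section~\ref{limits}), or a random subset of $U_t$ (Section~\ref{exact}).
\ENDFOR
\end{algorithmic}
\end{algorithm}

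\section{PRELIMINARIES: POISSON WEIGHTS AND NEAR-LEADERS}
We use two standard facts about the Poisson vector $Z$, the Mecke identity and the Poincar\'e inequality \citep{lp}. For any function $g$ of at most polynomial growth,
\begin{align}
\E[Z_i\,g(Z)]&=\lambda\,\E g(Z+e_i),\label{mecke}\\
\mathrm{Var}\,g(Z)&\le\lambda\sum_{i}\E\big(g(Z+e_i)-g(Z)\big)^2.\label{poincare}
\end{align}
The following estimates are proved in Section~\ref{pf-width}.

\begin{lemma}\label{width}
\emph{(a)} For every family, $W(\lambda)\le\sqrt{2\lambda k\ln|\cS|}+\frac13\ln|\cS|$.

\emph{(b)} Let $\cS=\binom{[N]}k$, $N\ge2k$ and $h=\lfloor\log_2(N/k)\rfloor$. Then $W(\lambda)\ge k\sqrt{\lambda h/8}$ for all $\lambda\ge h/2$.
\end{lemma}

For a score function $G:\cS\to\R$, define its maximum, its \emph{near-leaders}, and their union:
\[
M(G)=\max_{S\in\cS}G(S),\qquad \cL(G)=\{S\in\cS:G(S)>M(G)-1\},\qquad U(G)=\bigcup_{S\in\cL(G)}S .
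\]
We identify a vector $z$ with the score $S\mapsto z(S)$. Clearly $|U(G)|\ge k$, and
\begin{equation}\label{test}
i\in U(G)\iff M(G+e_i)>M(G).
\end{equation}
Thus Algorithm~\ref{fuel} computes $U_t=U(F_{t-1}+Z)$. Moreover, for every $f:\cS\to[0,1]$,
\begin{equation}\label{step}
M(G+f)-M(G)\le\max_{S\in\cL(G)}f(S).
\end{equation}
Indeed, $G(S)+f(S)$ is at most $M(G)+f(S)$ if $S\in\cL(G)$, and at most $M(G)$ otherwise.

The next lemma is the heart of the analysis. It assumes nothing about $F$.

\begin{lemma}[The union is small]\label{size}
For every $F:\cS\to\R$, we have $\E|U(F+Z)|\le k+W(\lambda)/\lambda$.
\end{lemma}
\begin{proof}
Let $g_i(z)=\one\big(M(F+z)>M(F+z-e_i)\big)$. By \eqref{test} and \eqref{mecke},
\[
\lambda\,\E|U(F+Z)|=\lambda\sum_i\E g_i(Z+e_i)=\E\sum_iZ_i\,g_i(Z).
\]
Let $S^*$ maximize $F+Z$. If $i\notin S^*$, lowering $Z_i$ leaves the maximum unchanged, so $g_i(Z)=0$. Hence $\sum_iZ_ig_i(Z)\le Z(S^*)\le\max_{S\in\cS}Z(S)$. The last quantity has mean $\lambda k+W(\lambda)$.
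\end{proof}

Lemma~\ref{size} is a Poisson counterpart of the Gaussian integration by parts that \citet{alst} and \citet{ch} use to bound the Hessian of a smoothed maximum. Here the quantity being bounded is the size of a set that the learner can select.

All our regret bounds use the following form of the be-the-leader argument. Put $\Phi(F)=\E M(F+Z)$. Then $\Phi(0)=\lambda k+W(\lambda)$, and $\Phi(F_T)\ge M(F_T)+\lambda k$. Write $\E_t$ for expectation over the learner's randomness at round $t$, given the past and $f_t$. By telescoping,
\begin{equation}\label{telescope}
\E_tf_t(S_t)\ge\Phi(F_t)-\Phi(F_{t-1})-\delta\ \text{ for all }t
\quad\Longrightarrow\quad \Reg_T\le W(\lambda)+\delta T .
\end{equation}

\section{FUNDAMENTAL LIMITS OF PREDICTION WITH SPARE EXPERTS}\label{limits}
Suppose that the learner may select $k+j$ experts on average, where $0<j<N-k$ is a real number. The simplest adversary issues \emph{uniform requests}: $f_t(S)=\one(y_t\in S)$, with $y_t$ i.i.d.\ uniform on $[N]$. Our first theorem says that this adversary is nearly the strongest one. Define
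\[
V(j):=\sup_{\lambda>0}\big(W(\lambda)-j\lambda\big).
\]
This quantity is finite by Lemma~\ref{width}(a). It is positive, because $W(\lambda)+\lambda k\ge1-e^{-\lambda N}$ and $k+j<N$.

\begin{theorem}\label{thm-cover}
Let $\cS$ be any family of $k$-sets and let $0<j<N-k$.
\begin{enumerate}
\item[(a)] Every policy with $\E|S_t|\le k+j$ for all $t$ has $\sup_T\Reg_T\ge V(j)$ on uniform requests.
\item[(b)] \texttt{FUEL} with $\lambda=V(j)/j$ and $S_t=U_t$ has $\E_t|S_t|\le k+2j$. It satisfies $\Reg_T\le2V(j)$ for all $T$ and all normalized monotone rewards.
\item[(c)] We have $V(j)\le\big(\frac k{2j}+\frac13\big)\ln|\cS|$. If $\cS=\binom{[N]}k$, $N\ge2k$ and $j\le k/4$, then also
\[
V(j)\ge\frac{k^2\lfloor\log_2(N/k)\rfloor}{32\,j}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) On uniform requests, the learner earns at most $(k+j)/N$ per round in expectation. Let the horizon be an independent Poisson variable of mean $\lambda N$. The request counts are then distributed as $Z$. So the best comparator earns $\lambda k+W(\lambda)$ in expectation, while the learner earns at most $\lambda(k+j)$. An average of the numbers $\Reg_T$ is therefore at least $W(\lambda)-j\lambda$. Take the supremum over $\lambda$.

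(b) By the choice of $\lambda$, we have $W(\lambda)\le V(j)+j\lambda=2V(j)=2j\lambda$. Lemma~\ref{size} gives the bound on $\E_t|S_t|$. By \eqref{step} and monotonicity,
\[
f_t(U_t)\ge M(F_t+Z)-M(F_{t-1}+Z).
\]
Thus \eqref{telescope} holds with $\delta=0$, and $\Reg_T\le W(\lambda)\le2V(j)$.

(c) For the upper bound, insert Lemma~\ref{width}(a) and maximize over $\lambda$. For the lower bound, use Lemma~\ref{width}(b) with $\lambda=k^2h/(32j^2)$, which is at least $h/2$.
\end{proof}

\paragraph{Discussion:}
For $0<\varepsilon\le1$, an average of $(1+\varepsilon)k$ experts thus gives regret $O(\varepsilon^{-1}\ln|\cS|)$ at all horizons. Monotonicity is the only structural assumption on the rewards. The policy is never told the size or the description of $\cS$, except through the single parameter $\lambda$.

\section{LEARNING POLICIES WITH $k$ EXPERTS}\label{exact}
To meet a budget of exactly $k$, we discard a random part of $U_t$. The cost of doing so depends on how strongly the experts complement one another.

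We say that $f$ has \emph{degree at most $d$} if, for each $S\in\cS$, there are numbers $a_J\ge0$, indexed by the sets $J\subseteq S$ with $|J|\le d$, such that
\[
f(S)=\sum_{J}a_J\qquad\text{and}\qquad f(A)\ge\sum_{J\subseteq A}a_J\quad\text{for all }A\subseteq S .
\]
This is the hierarchy of \citet{mph}, restricted to $\cS$. A nonnegative monotone submodular function has degree at most one: take $a_\emptyset=f(\emptyset)$, and let $a_{\{i\}}$ be the marginal gains along any ordering of $S$. A \emph{pairwise} reward, meaning $f(A)=\sum_{J\subseteq A,\,|J|\le2}a_J$ with all $a_J\geq0$, has degree at most two. Every nonnegative function has degree at most $k$, with $a_S=f(S)$.

\begin{theorem}\label{thm-exact}
Let $\cS$ be any family of $k$-sets, let $T\geq1$, and let the rewards be normalized and monotone.
\begin{enumerate}
\item[(a)] Suppose that each $f_t$ has degree at most $d$, where $d\geq1$. Run \texttt{FUEL} with $\lambda=dT/k$, and let $S_t$ be a uniformly random $k$-subset of $U_t$. Then
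\[
\Reg_T\le2W(dT/k)\le2\sqrt{2dT\ln|\cS|}+\tfrac23\ln|\cS| .
\]
\item[(b)] For rewards of any degree, run \texttt{FUEL} with $\lambda=T/k$. Let $S_t=U_t$ with probability $k/|U_t|$, and $S_t=\emptyset$ otherwise. Then $\E_t|S_t|=k$ and $\Reg_T\le2W(T/k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $Z$, and let $S$ maximize $f_t$ over $\cL(F_{t-1}+Z)$. Then $S\subseteq U_t$. Each element of $U_t$ is discarded with probability at most $x:=(|U_t|-k)/k$. So a set $J\subseteq S$ with $|J|\le d$ is contained in $S_t$ with probability at least $1-dx$. Using the coefficients $a_J$ attached to $S$, and then \eqref{step}, we get
\begin{align*}
\E_t[f_t(S_t)\mid Z]&\ge\E_t[f_t(S_t\cap S)\mid Z]\ge(1-dx)f_t(S)\\
&\ge M(F_t+Z)-M(F_{t-1}+Z)-dx .
\end{align*}
By Lemma~\ref{size}, $d\,\E_tx\le dW(\lambda)/(\lambda k)=W(\lambda)/T$. Now apply \eqref{telescope} and Lemma~\ref{width}(a).

(b) With the same notation, $\E_t[f_t(S_t)\mid Z]\ge\frac k{|U_t|}f_t(S)\ge f_t(S)-x$. The rest of the argument is that of part (a) with $d=1$.
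\end{proof}

\paragraph{Discussion:}
Since $\Reg_T\le T$ always holds, the bound in part (a) is $O(\sqrt{dT\ln|\cS|})$. Take $\cS=\binom{[N]}k$. For \texttt{Max-reward}, the regret is $O(\sqrt{kT\ln(eN/k)})$, which matches the lower bound of \citet{mss}. The same upper bound holds for \texttt{Pairwise-reward}, with $k$ experts competing against the best $k$. For arbitrary monotone rewards and exactly $k$ experts, we obtain $O(k\sqrt{T\ln(eN/k)})$.

For \texttt{Sum-reward}, the oracle is linear optimization over $\cS$. So \texttt{FUEL} runs in polynomial time against comparators such as perfect matchings or the common bases of two matroids, although its own selections may leave these families.

\section{\texttt{$k$-experts} WITH ONE EXTRA EXPERT}\label{duel}
The set $U_t$ can occasionally be much larger than its mean, so Theorem~\ref{thm-cover} does not respect a hard budget. We now describe a policy that does. It computes a perturbed leader $A$, and then a \emph{challenger} $B$ that wins once the experts in $A$ are handicapped.

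\begin{algorithm}[h]
\caption{\texttt{DUEL}}\label{alg-duel}
\begin{algorithmic}[1]
\REQUIRE integer $a\ge1$; set $c=2a+1$ and $\sigma=3ck$
\FOR{each round $t$}
\STATE Draw fresh independent exponential variables $z_1,\dots,z_N$ of mean $\sigma$.
\STATE Let $A$ be the oracle's maximizer at $z$.
\STATE Let $B$ be the oracle's maximizer at $z+c\,\one_{[N]\setminus A}$.
\STATE Select $A$ together with some experts from $B\setminus A$, if there are any.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-duel}
Let $\cS$ be any family of $k$-sets, and let the rewards be normalized and monotone. With a suitable $a$ and selection rule, \texttt{DUEL} achieves each of the following.
\begin{enumerate}
\item[(a)] For submodular rewards, $|S_t|\le k+1$ and $\Reg_T\le9k^2\ln(N/k)$ for all $T$.
\item[(b)] For pairwise rewards, $|S_t|\le k+2$ and $\Reg_T\le9k^3\ln(N/k)$ for all $T$.
\item[(c)] For arbitrary rewards, $|S_t|\le2k$ and $\Reg_T\le9k^2\ln(N/k)$ for all $T$.
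\item[(d)] For submodular rewards and a known horizon $T$, a variant that swaps an expert instead of adding one has $|S_t|=k$ and $\Reg_T\le9\sqrt{kT\ln(N/k)}+9k^2\ln(N/k)$.
\end{enumerate}
\end{theorem}

The proof compares the challenger with the \emph{next leader} $A^+$, the maximizer of $F_t+z$. The learner does not know $A^+$. However, every change of leader appears among the challenges with a much larger probability.

\begin{lemma}[Challengers anticipate the next leader]\label{pair}
Fix the past and $f_t$. For distinct $S,S'\in\cS$ with $r=|S'\setminus S|$,
\[
\PP(A=S,\ B=S')\ \ge\ a\,r\;\PP(A=S,\ A^+=S').
\]
\end{lemma}
\begin{proof}
Ties have probability zero. Since all members of $\cS$ have size $k$, the set $B$ maximizes $F_{t-1}+z-c\one_A$. Write $G_z=F_{t-1}+z$. Let $E$ be the set of $z\geq0$ for which $S$ is the unique maximizer of $G_z$ and $S'$ is the unique maximizer of $G_z+f_t$. For $z\in E$,
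\begin{equation}\label{gaps}
0<G_z(S)-G_z(S')<1,\qquad G_z(S')-G_z(Q)>-1\quad\text{for all }Q\in\cS .
\end{equation}
For $b\in[1,c]$, consider the shifted vector $z^b=z+c\one_S+b\one_{S'}$.

We claim that at $z^b$ the policy has $(A,B)=(S,S')$. For $Q\ne S$, we have $|Q\cap S'|-|S\cap S'|\le|Q\setminus S|=|S\setminus Q|$. Hence
\[
G_{z^b}(S)-G_{z^b}(Q)>(c-b)\,|S\setminus Q|\ge0,
\]
so $A=S$. The challenger then maximizes $G_z+b\one_{S'}$. Under this score, by \eqref{gaps}, $S'$ beats each $Q\ne S'$ by more than $-1+b|S'\setminus Q|\ge0$. So $B=S'$, as claimed.

Now take $b=c-\ell/r$ for $\ell=0,1,\dots,2ar$. These values lie in $[1,c]$. The shift increases $G_z(S)-G_z(S')$ by $(c-b)r=\ell$, which moves it into the interval $(\ell,\ell+1)$. The corresponding $2ar+1$ translates of $E$ are therefore disjoint. Each shift multiplies the density of $z$ by $e^{-(c+b)k/\sigma}\ge e^{-2/3}>\frac12$. Summing over the translates proves the lemma.
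\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-duel}]
Let $r=|B\setminus A|$. Suppose that the selected set equals $A$ when $r=0$, and otherwise satisfies
\begin{equation}\label{gain}
\E_t[f_t(S_t)\mid A,B]-f_t(A)\ge\frac{f_t(A\cup B)-f_t(A)}{a\,r}.
\end{equation}
By monotonicity, the numerator is at least $(f_t(B)-f_t(A))_+$. Lemma~\ref{pair} then gives
\[
\E_tf_t(S_t)\ge\E_tf_t(A)+\E_t\big(f_t(A^+)-f_t(A)\big)_+\ge\E_tf_t(A^+).
\]
Also, $f_t(A^+)\ge M(F_t+z)-M(F_{t-1}+z)$. Telescoping as in \eqref{telescope} yields $\Reg_T\le\E M(z)-\sigma k$. The sum of the $k$ largest coordinates of $z$ has mean $\sigma k\big(1+\sum_{i=k+1}^N1/i\big)$. Thus \eqref{gain} implies
\begin{equation}\label{duel-bound}
\Reg_T\le\sigma k\ln(N/k)\le9ak^2\ln(N/k).
\end{equation}

(a) Take $a=1$ and add one uniformly random element of $B\setminus A$. By submodularity, the marginal gains of these $r$ elements sum to at least $f_t(A\cup B)-f_t(A)$. This is \eqref{gain}.

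(b) Take $a=k$ and add two independent uniformly random elements of $B\setminus A$. A monomial contained in $A\cup B$ but not in $A$ lacks one or two elements. It is completed with probability at least $1/r^2\ge1/(kr)$, so \eqref{gain} holds.

(c) Take $a=1$ and select $A\cup B$.

(d) Add the random element of part (a) only with probability $1/a$. The resulting set $X$ satisfies \eqref{gain}. If $|X|=k+1$, delete a uniformly random element of $X$. By submodularity,
\[
\sum_{i\in X}\big(f_t(X)-f_t(X\setminus\{i\})\big)\le f_t(X)\le f_t(A)+f_t(B)\le2 .
\]
So the deletions add at most $2T/(ak)$ to \eqref{duel-bound}. Choose $a=\big\lceil\sqrt{2T/(9k^3\ln(N/k))}\,\big\rceil$.
\end{proof}

\paragraph{Discussion:}
Let $\cS=\binom{[N]}k$ and $N\ge2k$. For $k\ge4$, Theorem~\ref{thm-cover} with $j=1$ shows that part (a) has the optimal order, even among policies with unlimited computation. The budget in part (c) cannot be lowered either. Fix two disjoint $k$-sets, and at each round pay one unit for containing a randomly chosen one of them. A learner with $2k-1$ experts covers at most one of the two, so its regret is $\Omega(\sqrt T)$.

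\section{SET PREDICTION FOR VC CLASSES}\label{vc}
The Poisson width can be much smaller than Lemma~\ref{width}(a) suggests, and it can be finite for infinite families. Let $\mu$ be a known probability measure on a standard Borel space $\Omega$. Let $\cS$ be a countable class of measurable sets, each of volume $\mu(S)\le\alpha$, where $0<\alpha\le1$. At each round, the learner outputs a measurable set $S_t$ and earns $\one(y_t\in S_t)$. The points $y_t\in\Omega$ are adversarial, and $\mu$ serves only to measure the size of $S_t$.

\begin{theorem}\label{thm-vc}
Suppose that $\cS$ has VC dimension $v\ge1$. There is a universal constant $C$ such that:
\begin{enumerate}
\item[(a)] For each $\varepsilon\in(0,1]$, some policy has $\E_t\mu(S_t)\le(1+\varepsilon)\alpha$ and $\Reg_T\le Cv\ln(e/\alpha)/\varepsilon$ for all $T$.
\item[(b)] For each $T$, some policy has $\E_t\mu(S_t)\le\alpha$ and $\Reg_T\le C\sqrt{vT\ln(e/\alpha)}$.
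\end{enumerate}
\end{theorem}

The policy is \texttt{FUEL} with a Poisson process of intensity $\lambda\mu$. Section~\ref{pf-vc} contains the proof.

\paragraph{Discussion:}
It is essential that the learner may leave $\cS$. Consider the arcs $[\theta,\theta+\frac12)$ on $\R/\mathbb Z$, with $\theta$ rational. The adversary maintains an interval of values of $\theta$, initially $(0,\frac12)$. It requests either the midpoint of this interval or its antipode, at random, and keeps the half whose arcs contain the request. Every arc contains exactly one of the two points. So a learner confined to $\cS$ has regret $T/2$.

The membership test \eqref{test} resembles full conformal prediction \citep{vgs}. In a related setting, \citet{ghms} use a known distribution and the option to abstain to obtain VC-type bounds under adversarial injections with clean labels.

\section{LOWER BOUNDS}\label{lower}
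We now show that Theorem~\ref{thm-exact} with $d=1$ is tight for every comparator family and every horizon.

\begin{theorem}[Regret lower bound for \texttt{Max-reward}]\label{thm-lower}
Let $\cS$ be any family of $k$-sets and let $T\ge1$. Let the rewards $r_{ti}$ be i.i.d.\ Bernoulli with mean $1-e^{-1/k}$. Then every policy with $\E|S_t|\le k$ for all $t$ has
\[
\Reg_T^{\texttt{Max-reward}}\ge\tfrac1{14}\min\{T,\,W(T/k)\}.
\]
\end{theorem}

\paragraph{Proof outline:}
Like \citet{mss}, we use independent rewards of mean about $1/k$. Their analysis splits the experts into $k$ blocks, which is specific to $\cS=\binom{[N]}k$. We instead generate the rewards by scattering Poisson points over experts and rounds, and choose the comparator that holds the most points. Its expected reward is an explicit concave function of that number of points. Lemma~\ref{size} controls the variance, so the concavity costs only a constant factor. The details are in Section~\ref{pf-lower}.

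\medskip
Theorems~\ref{thm-exact} and~\ref{thm-lower}, together with $\Reg_T\le T$, give the following characterization.

\begin{corollary}\label{cor}
Fix any family $\cS$ of $k$-sets and any $T\ge1$. Let $\Reg_T^*$ be the minimax regret, with normalized rewards and unlimited computation, in any one of these games:
\begin{enumerate}
\item[(i)] \texttt{Max-reward}, with exactly $k$ experts;
\item[(ii)] monotone submodular rewards, with exactly $k$ experts;
\item[(iii)] arbitrary monotone rewards, with at most $k$ experts in expectation at each round.
\end{enumerate}
Then
\[
\tfrac1{14}\min\{T,W(T/k)\}\ \le\ \Reg_T^*\ \le\ 2\min\{T,W(T/k)\}.
\]
The upper bound is attained by \texttt{FUEL} with $N+1$ exact oracle calls per round.
\end{corollary}

\section{CONCLUSION}
For monotone submodular rewards under a cardinality budget, an exact offline solver suffices for order-optimal regret, and the optimal order is a Poisson width. Arbitrary monotone rewards are no harder when the budget holds in expectation. These results are reductions, so they run in polynomial time only when the offline problem does. Two questions remain open. One is whether the factor $\sqrt d$ in Theorem~\ref{thm-exact}(a) is necessary for oracle-efficient policies competing with all $k$-sets. The other is whether the $1/j$ improvement in Theorem~\ref{thm-cover} can be obtained oracle-efficiently for submodular rewards under a hard budget of $k+j$.

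\section{Proofs and Derivations}
\subsection{Proof of Lemma~\ref{width}}\label{pf-width}
(a) Each $Z(S)$ is Poisson with mean $\lambda k$. For $0<\theta<3$, Jensen's inequality gives
\[
W(\lambda)\le\frac{\ln|\cS|+\lambda k(e^\theta-1-\theta)}{\theta}\le\frac{\ln|\cS|}\theta+\frac{\lambda k\,\theta}{2(1-\theta/3)}.
\]
With $u=1/\theta-1/3$, the right side equals $\frac13\ln|\cS|+u\ln|\cS|+\lambda k/(2u)$. Take the infimum over $u>0$.

(b) Form $k$ disjoint groups of $2^h$ experts. Write each $Z_i$ as a sum of $h$ independent Poisson variables of mean $\lambda/h$. In each group, run a knockout tournament with a fixed bracket, in which the $s$th summands decide the matches of stage $s$. Ties go to the earlier position in the bracket.

Given the earlier stages, the values at the bracket positions of any stage are i.i.d. So the values attached to positions are independent across stages. Which match of stage $s$ produced the champion is determined by the later stages alone. The champion's $s$th summand therefore has mean
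\[
\E\max(X,X')=\lambda/h+\tfrac12\E|X-X'|,
\]
where $X,X'$ are independent Poisson variables of mean $\lambda/h$.

The difference $X-X'$ has variance $\nu=2\lambda/h\ge1$ and fourth moment $3\nu^2+\nu\le4\nu^2$. H\"older's inequality gives $\E|X-X'|\ge\nu^{3/2}/(4\nu^2)^{1/2}=\sqrt\nu/2$. Each champion thus has expected weight at least $\lambda+h\sqrt\nu/4=\lambda+\sqrt{\lambda h/8}$. The $k$ champions form a member of $\cS$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm-vc}}\label{pf-vc}
Let $Z$ be a Poisson process of intensity $\lambda\mu$, drawn afresh at each round. Define
\[
G_Z(S)=F_{t-1}(S)+Z(S)-\lambda\mu(S),\qquad W(\lambda)=\E\sup_{S\in\cS}\big(Z(S)-\lambda\mu(S)\big).
\]
Define $M$ and $U$ as before, with a supremum in place of the maximum, and put $U_t=U(G_Z)$. All of these are measurable because $\cS$ is countable. As in \eqref{test}, we have $x\in U_t$ if and only if $M(G_{Z+\delta_x})>M(G_Z)$.

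\paragraph{1. Regret:}
Adding the request $y_t$ raises the supremum by at most $\one(y_t\in U_t)$. The noise is centered, so the telescoping argument of \eqref{telescope} shows that selecting $U_t$ gives $\Reg_T\le W(\lambda)$.

\paragraph{2. Volume:}
The Mecke identity \citep{lp} states that $\E\sum_{x\in Z}g(x,Z)=\lambda\int\E g(x,Z+\delta_x)\,d\mu(x)$ for measurable $g\ge0$, with points counted with multiplicity. Call a point $x$ of $Z$ \emph{pivotal} if $M(G_Z)>M(G_{Z-\delta_x})$. Then $\lambda\E_t\mu(U_t)$ is the expected number of pivotal points.

There are finitely many pivotal points. So some $S\in\cS$ satisfies $G_Z(S)>M(G_{Z-\delta_x})$ for all pivotal $x$, and this $S$ must contain all of them. Their number is therefore at most $\sup_SZ(S)$. It follows that
\[
\E_t\mu(U_t)\le\alpha+W(\lambda)/\lambda .
\]

\paragraph{3. Width:}
Put $\Gamma=v\ln(e/\alpha)$. We use the local maximal inequality for VC classes \citep[Corollary~5.1]{cck}, combined with the covering bound of \citet{haussler}. For i.i.d.\ points $X_1,\dots,X_n\sim\mu$, it gives
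\[
\E\sup_{S\in\cS}\Big|\sum_{l=1}^n\one(X_l\in S)-n\mu(S)\Big|\le C_0\big(\sqrt{n\alpha\Gamma}+\Gamma\big),
\]
where $C_0$ is universal. Apply this conditionally on $n=Z(\Omega)$, and note that $\alpha\,\E|n-\lambda|\le\sqrt{\lambda\alpha}$. By Jensen's inequality, $W(\lambda)\le C_1(\sqrt{\lambda\alpha\Gamma}+\Gamma)$ for a universal $C_1\ge1$.

\paragraph{4. Choice of parameters:}
Choose $\lambda$ with $\lambda\alpha=4C_1^2\Gamma/\varepsilon^2$. Then $W(\lambda)\le3C_1^2\Gamma/\varepsilon\le\varepsilon\alpha\lambda$, which proves (a).

For (b), select $U_t$ with probability $1/(1+\varepsilon)$, and the empty set otherwise. The expected volume is then at most $\alpha$, and the regret grows by at most $\varepsilon T$. If $\Gamma\le T$, take $\varepsilon=\sqrt{\Gamma/T}$. If $\Gamma>T$, take $\varepsilon=1$ and use $\Reg_T\le T\le\sqrt{\Gamma T}$. \qed

\subsection{Proof of Theorem~\ref{thm-lower}}\label{pf-lower}
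Put $\lambda=T/k$ and $W=W(\lambda)$. Let $Z^t_i$, for $t\le T$ and $i\in[N]$, be independent Poisson variables of mean $1/k$. Set $r_{ti}=\one(Z^t_i\ge1)$, which has the required distribution. The totals $Z_i=\sum_tZ_i^t$ are independent Poisson variables of mean $\lambda$.

\paragraph{1. The learner and the comparator:}
The set $S_t$ is independent of $r_t$. By concavity,
\[
\E f_t(S_t)=\E\big[1-e^{-|S_t|/k}\big]\le1-e^{-1}.
\]
Let $S^*\in\cS$ be a maximizer of $Z(S)$, chosen as a function of $Z$. Given $Z$, the $M(Z)$ points held by $S^*$ fall into independent, uniformly random rounds. The reward of $S^*$ is the number of rounds that receive at least one of them. Hence
\[
\E[F_T(S^*)\mid Z]=T\big(1-\rho^{M(Z)}\big),\qquad\rho:=1-1/T,
\]
with the convention $0^0=1$.

Fix any $S_0\in\cS$, and put $Y=Z(S_0)$ and $D=M(Z)-Y$. Then $D$ is a nonnegative integer with $\E D=W$. Also $Y$ is Poisson with mean $T$, so $\E\rho^Y=e^{-1}$. Therefore
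\[
\Reg_T\ge T\big(e^{-1}-\E\rho^{M(Z)}\big)=T\,\E\big[\rho^Y(1-\rho^D)\big].
\]
In particular $\Reg_T\geq0$, so we may assume that $W>0$.

\paragraph{2. Decoupling:}
Condition on the coordinates of $Z$ outside $S_0$. Since $D=\max_S(Z(S)-Z(S_0))$, both $\rho^Y$ and $1-\rho^D$ are nonincreasing in the remaining coordinates. By Harris's inequality, two nonincreasing functions of independent variables are nonnegatively correlated. The conditional mean of $\rho^Y$ is still $e^{-1}$. Using $1-\rho^D\ge1-e^{-D/T}\ge D/(D+T)$ and then the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{cs}
\Reg_T\ge\frac Te\,\E\frac D{D+T}\ge\frac Te\cdot\frac{W^2}{\E[D(D+T)]}.
\end{equation}

\paragraph{3. Bounding the variance:}
Let $U=U(Z)$. The scores are integers, so by \eqref{test}, increasing $Z_i$ by one changes $D$ by $\one(i\in U)-\one(i\in S_0)$. The sum of the squares of these changes is
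\[
|U\triangle S_0|=|U|-k+2|S_0\setminus U|\le|U|-k+2kD .
\]
The inequality holds because $S_0\subseteq U$ when $D=0$, and $D\geq1$ otherwise. By \eqref{poincare} and Lemma~\ref{size} with $F=0$, we get $\mathrm{Var}\,D\le W+2TW$. Consequently,
\[
\E[D(D+T)]\le W^2+W+3TW\le W(W+4T).
\]

\paragraph{4. Lower bounding the regret:}
Substituting this into \eqref{cs} gives
\[
\Reg_T\ge\frac{TW}{e(W+4T)}\ge\frac{\min\{T,W\}}{5e}\ge\frac{\min\{T,W\}}{14},
\]
which completes the proof. \qed

\end{document}
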